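\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\cN}{\mathcal N}
\newcommand{\bA}{\mathbf A}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Stable phase retrieval via one image\\ behind one quadratic medium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
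We consider the recovery of a paraxial wave from intensity data recorded behind a medium governed by the quadratic nonlinear Schr\"odinger equation. We prove that one image, taken at one plane behind one homogeneous medium, determines every compactly supported incident wave of Sobolev class whose evolution reaches that plane, including its absolute phase. This holds in every dimension and for a detector of any size. It requires no reference beam and no smallness, genericity or non-vanishing assumption. When the image is known outside a beam stop, the recovery is H\"older stable, uniformly under an a priori bound. Homogeneous linear and Kerr media have neither property, even up to a constant phase. The proof shows that the nonlinearity turns the outer part of the image into a hologram.
\end{abstract}

\section{Introduction}

An optical detector records the intensity of a wave and loses its phase. Recovering the phase is a basic step in many imaging methods; see~\cite{Fienup,GKR,Shechtman} for overviews. One image is usually ambiguous, so experiments add information through further detector planes, masks or a reference beam. Another possibility is to send the wave through a nonlinear medium, which couples its phase to its amplitude. Experiments indicate that this improves reconstructions~\cite{BWF,LBWKF}, and one would like to know how much information a nonlinearity can supply.

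We study this question for the quadratic nonlinear Schr\"odinger model
\begin{equation}\label{EQ:QNLS}
\begin{array}{rcll}
i\dfrac{\partial u}{\partial z}+\kappa\Delta u+\beta(z,x)u^2&=&0,&\text{in }(0,L]\times\R^d,\\[1.5ex]
u(0,x)&=&f(x),&\text{in }\R^d.
\end{array}
\end{equation}
Here $f$ is the incident wave, $z$ is the distance of propagation and $\Delta$ acts on the transverse variable $x$. For comparison we also use the Kerr, or Gross--Pitaevskii, model
\begin{equation}\label{EQ:GP}
i\frac{\partial u}{\partial z}+\kappa\Delta u+\beta|u|^2u=0,
\end{equation}
which includes linear propagation as the case $\beta=0$.

Cheng, Ren and Soedjak~\cite{CRS} proved that $d+4$ suitable inhomogeneous media of type~\eqref{EQ:QNLS} determine a nowhere vanishing $f$, provided the intensity in each medium is measured on a whole slab adjacent to the plane of incidence. They left two questions open. The first is whether one quadratic medium is enough, apart from a class of stationary counterexamples that they constructed. The second is whether one detector plane is enough when many media are available, as their computations suggest. We address the two questions together, for waves that enter through a bounded aperture.

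\medskip
\noindent{\bf Single-image phase retrieval problem:} Given one medium $(\kappa,\beta)$, recover a compactly supported $f$ from
\[
\Lambda f:=|u(L,\cdot)|^2 .
\]

Existing uniqueness results for the Schr\"odinger equation use considerably more data. In one dimension, the intensity on a continuum of planes determines the wave up to a constant phase. This is due to Jaming~\cite{Jaming} for free propagation, and to Pineau, Ramos and Taylor~\cite{PRT} for real potentials and for~\eqref{EQ:GP}. For $d\ge2$, even all planes do not suffice in free space~\cite{PRT}. Liehr, Omer, Pineau and Taylor~\cite{LOPT} obtained uniqueness on all of $L^2$ from two unitary measurements, and stability from three. Their operators are built for this purpose and are not given as propagators of a medium. The result closest to ours is that of Maretzke~\cite{Maretzke}: one Fresnel image determines a compactly supported perturbation of a \emph{known} plane wave or Gaussian beam. The linearization of that problem is stable~\cite{MH}. The known beam is essential there, because it serves as a holographic reference.

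We show that a quadratic medium needs no reference. For every constant $\beta\neq0$, and for a class of variable $\beta$, the map $\Lambda$ is injective on compactly supported waves, and its inverse is uniformly H\"older continuous under an a priori bound (Theorem~\ref{THM:Main}). No constant phase, translation or twin image remains undetermined. By contrast, when $d\ge2$ there are non-proportional compactly supported waves that have the same intensity on all planes in all homogeneous media of type~\eqref{EQ:GP}.

The mechanism can be seen from a formal calculation. Take $\kappa=L=1$ and put $\phi(x)=|x|^2/4$. Far from the axis, a linear wave issued from an aperture has the form $e^{i\phi}A$ with $A$ slowly varying. The quadratic term drives a second wave with twice the phase:
\begin{equation}\label{EQ:Formal}
u(1,x)\approx e^{i\phi}A+\frac{2\beta}{|x|^2}e^{2i\phi}A^2,
\qquad
\Lambda f\approx|A|^2+\frac{4}{|x|^2}\Re\big(\beta e^{i\phi}|A|^2A\big).
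\end{equation}
The image therefore contains fringes with the known carrier $e^{i\phi}$, as in off-axis holography~\cite{LU}. Their complex amplitude $|A|^2A$ determines $A$. The difficulty is that $A$ may have many zeros and may decay faster than any power, so that an ordinary asymptotic expansion says nothing. We prove~\eqref{EQ:Formal} with errors relative to the local size of $A$, at suitably chosen points. This gives the field far from the axis with super-exponential accuracy, which is enough to recover $f$ by quantitative unique continuation.

The paper proceeds as follows. Section~\ref{SEC:Main} states the main theorem. Section~\ref{SEC:Far} recovers the field far from the axis from its intensity, and Section~\ref{SEC:Back} recovers the incident wave from that field. Section~\ref{SEC:Pixels} treats finitely many noisy samples, and Section~\ref{SEC:Concl} discusses what remains open. Appendix~\ref{SEC:Examples} contains the counterexamples.

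\section{Recovering phase with a single image}\label{SEC:Main}

We write $\|\cdot\|$ for the norm of $L^2(\R^d)$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. The following hypotheses hold throughout.

\medskip
\noindent{\bf Technical Assumptions:}
\begin{itemize}
\item The dimension $d\ge1$, the distance $L>0$ and the constant $\kappa>0$ are arbitrary.
\item The coefficient $\beta$ is a nonzero constant. More generally, it may be any function with $\liminf_{|x|\to\infty}|\beta(L,x)|>0$ that has, for some $\eps_0>0$, a bounded holomorphic extension to
\[
\{(z,x)\in\C\times\C^d:\ \operatorname{dist}(z,[0,L])<\eps_0,\ |\Im x|<\eps_0\langle\Re x\rangle\}.
\]
\item We fix $s>\max(1,d/2)$. For $R,M>0$, the class $\cF=\cF(R,M)$ consists of all $f\in H^s(\R^d)$ supported in $\{|x|\le R\}$ for which~\eqref{EQ:QNLS} has a solution $u\in C([0,L];H^s)$ with $\sup_z\|u(z)\|_{H^s}\le M$.
\end{itemize}
The second item allows, for example, a phase mismatch $\beta=e^{ikz}$, or a nonzero constant plus finitely many Gaussians. Since $H^s$ is an algebra, \eqref{EQ:QNLS} is locally well posed in $H^s$; see~\cite{Cazenave}. Large solutions may blow up before $z=L$, in which case there is no image. Every other compactly supported $f\in H^s$ belongs to some $\cF(R,M)$.

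Our main result is the following.

\begin{theorem}\label{THM:Main}
Let $R,M>0$ be arbitrary.
\begin{enumerate}
\item[(i)] If $f_1,f_2\in\cF$ and $\Lambda f_1=\Lambda f_2$ on a set of positive measure, then $f_1=f_2$.
\item[(ii)] For every $\rho\ge0$ there are $C,\theta>0$ such that
\begin{equation}\label{EQ:Holder}
\|f_1-f_2\|\le C\,\|\Lambda f_1-\Lambda f_2\|_{L^2(|x|>\rho)}^{\theta}
\qquad\text{for all }f_1,f_2\in\cF .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
By interpolation, \eqref{EQ:Holder} also holds, with a smaller exponent, for the supremum norm of $f_1-f_2$. The constants are the same for all waves in $\cF$, including waves with vortices or disconnected supports.
\end{remark}

The proof is completed at the end of Section~\ref{SEC:Back}. Replacing $u$ by $u(Lz,\sqrt{\kappa L}\,x)$ and rescaling $\beta$, we assume from now on that $\kappa=L=1$. We also assume $R\ge1$, and we set
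\[
P=i\partial_z+\Delta,\qquad \phi(x)=|x|^2/4 .
\]
The letters $C,c$ denote positive constants that depend only on $d,s,\beta,R,M,\rho$, unless stated otherwise.

The usual weighted energy estimate reads $\frac{d}{dz}\|xu\|\le2\|\nabla u\|+\|\beta u\|_{L^\infty}\|xu\|$. Combining it with the Gagliardo--Nirenberg inequality on unit balls, we obtain for $f\in\cF$ and $0\le z\le1$
\begin{equation}\label{EQ:Decay}
\|\langle x\rangle u(z)\|\le C,\qquad |u(z,x)|\le C\langle x\rangle^{-\nu},\qquad \nu=1-\frac d{2s}>0 .
\end{equation}

\section{Recovering the outer field from its intensity}\label{SEC:Far}

In this section $u_1,u_2$ are the solutions with incident waves $f_1,f_2\in\cF$, and $\delta\in(0,1]$ is any number such that
\begin{equation}\label{EQ:delta}
\|\Lambda f_1-\Lambda f_2\|_{L^2(|x|>\rho)}\le\delta .
\end{equation}
We show that the image determines the complex field far from the axis, up to an error that decays faster than every exponential.

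\begin{theorem}\label{THM:Far}
There is $\theta_0>0$ such that, for every $T\ge1$ and $r\ge0$,
\[
\|u_1(1)-u_2(1)\|_{L^2(|x|>r)}\le C_T\big(e^{-Tr}+\delta^{\theta_0}\big).
\]
The constant $C_T$ is independent of $f_1,f_2,r$ and $\delta$.
\end{theorem}

The proof uses four lemmas. The first represents the field on the detector as the final state of a heat equation in an auxiliary variable $t$. For small $t\ge0$, put
\[
q(t,x)=(1-it)^{\frac d2-2}\exp\Big(\frac{i|x|^2}{4(1-it)}\Big),\qquad
B(t,x)=\beta\Big(\frac1{1-it},\frac{x}{1-it}\Big).
\]
A direct calculation and Cauchy's estimates give
\begin{equation}\label{EQ:qB}
|q(t,x)|\le Ce^{-t|x|^2/8},\qquad |B|+|\partial_tB|+\langle x\rangle|\nabla B|\le C .
\end{equation}
We use the generator of the pseudoconformal transformations, which Hayashi and Kato~\cite{HK} applied to prove analytic smoothing for gauge invariant equations.

\begin{lemma}\label{LEM:Heat}
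There is $t_0\in(0,1]$ with the following property. For each $f\in\cF$ there is a continuous function $v$ on $[0,t_0]\times\R^d$ such that $|v|\le C$, $v(0,\cdot)=e^{-i\phi}u(1,\cdot)$, and
\begin{equation}\label{EQ:Duhamel}
v=A+\cT(Bv^2),
\end{equation}
where
\[
A(t):=e^{(t_0-t)\Delta}v(t_0),\qquad
\cT F(t):=\int_t^{t_0}e^{(t'-t)\Delta}\big(q(t')F(t')\big)\,dt'.
\]
Moreover, $u(1,\cdot)$ is real analytic on $\R^d$.
\end{lemma}

\begin{proof}
Write $n=1-itz$, and consider the family of problems
\begin{equation}\label{EQ:Family}
PU_t+\beta_tU_t^2=0,\quad U_t(0)=e^{t\phi}f,\qquad
\beta_t(z,x):=\beta\Big(\frac zn,\frac xn\Big)\,n^{\frac d2-2}\,e^{-t\phi/n}.
\end{equation}
Formally, $U_t$ is the transform of $u$ by a lens of imaginary focal length.

\emph{Existence.} Fix $\sigma\in(d/2,s)$. For small $t\ge0$ we have $\Re(1/n)\ge1/2$. Hence $\beta_t$ and each of its $x$-derivatives are bounded uniformly in $(t,z,x)$, and
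\[
|\beta_t-\beta|\le C\min(1,t\langle x\rangle^2)\le C\sqrt t\,\langle x\rangle .
\]
By~\eqref{EQ:Decay} and interpolation between $L^2$ and $H^s$, we get $\|(\beta_t-\beta)u^2\|_{H^\sigma}\le Ct^{(1-\sigma/s)/2}$. The support condition gives $\|e^{t\phi}f-f\|_{H^\sigma}\le Ct$. The difference $Y=U_t-u$ solves
\[
PY+\beta_t(2u+Y)Y=(\beta-\beta_t)u^2 .
\]
Gronwall's inequality in the algebra $H^\sigma$ and a continuity argument now give $t_0>0$, uniform over $\cF$, such that for $t\le t_0$ the solution $U_t$ exists on $0\le z\le1$ and $\|Y\|_{H^\sigma}\le1$. The same argument applies when $f$ is replaced in~\eqref{EQ:Family} by a sufficiently close mollification. The resulting solutions converge to $U_t$ in $H^\sigma$, uniformly in $(t,z)$. We define $v(t,x)=e^{-i\phi}U_t(1,x)$.

\emph{The equation in $t$.} By this convergence, it suffices to prove~\eqref{EQ:Duhamel} for $f\in C_c^\infty$. By persistence of regularity and decay, $U=U_t(z)$ is then a smooth function of $(t,z)$ with values in the Schwartz space. The operator $J=x+2iz\nabla$ commutes with $P$. Set
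\[
\cD=\partial_t-iz\,x\cdot\nabla-iz^2\partial_z,\qquad k=\phi+\frac{idz}2 .
\]
Expanding $J^2=J\cdot J$ gives $\cD-k=\partial_t-\frac14J^2-z^2P$, and therefore
\[
P(\cD-k)=(\cD-k-2iz)P .
\]
The vector field $\cD$ multiplies each of $z$, $x$, $n$ by $-iz$. It thus annihilates $z/n$ and $x/n$, and $\cD(t\phi/n)=\phi$. It follows that $(\cD+k-2iz)\beta_t=0$. For $Z=(\cD-k)U$ we obtain
\[
PZ=-(\cD-k-2iz)(\beta_tU^2)=-2\beta_tUZ-U^2(\cD+k-2iz)\beta_t=-2\beta_tUZ .
\]
At $z=0$ we have $Z=(\partial_t-\phi)(e^{t\phi}f)=0$. Hence $Z\equiv0$, that is, $\partial_tU=\frac14J^2U-z^2\beta_tU^2$. At $z=1$ we have $J=2ie^{i\phi}\nabla e^{-i\phi}$ and $e^{i\phi}\beta_t=qB$. Consequently
\begin{equation}\label{EQ:Heat}
\partial_tv+\Delta v+qBv^2=0 .
\end{equation}
This is a heat equation in the direction of decreasing $t$, and~\eqref{EQ:Duhamel} is its Duhamel formula.

\emph{Analyticity.} Let $\chi\in C_c^\infty(\R^d)$ equal $1$ on a given ball. Continue $v$ to small negative $t$ by solving~\eqref{EQ:Heat} with $\chi qB$ in place of $qB$. Over the ball, $v$ is then a bounded, hence smooth, solution of~\eqref{EQ:Heat} across $t=0$. Smooth solutions of a system $\partial_\tau v=\Delta v+F(\tau,x,v)$ with real analytic $F$ are real analytic in $x$ in the interior of their domain~\cite{Friedman}. Thus $v(0,\cdot)$ is real analytic.
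\end{proof}

Let $v_j,A_j$ be the functions associated with $f_j$, and set
\[
w=v_1-v_2,\qquad W=A_1-A_2,\qquad \bA=(A_1,A_2).
\]
When one of these functions is written with a single argument, we mean its value at $t=0$. By the formula for the heat kernel, $\bA$ and $W$ extend to entire functions on $\C^d$, and for some $C_0\ge1$,
\begin{equation}\label{EQ:Entire}
|\bA(x+iy)|+|W(x+iy)|\le C_0e^{|y|^2/4t_0}.
\end{equation}
Fix $\Gamma\ge1$ and a point $x_0\in\R^d$, and put
\[
\lambda=|x_0|,\qquad \omega(x)=e^{\Gamma\sqrt\lambda\,|x-x_0|},\qquad
\cO=\{x\in\R^d:|x-x_0|\le\sqrt\lambda\}.
\]
We say that an entire function $F$ is \emph{dominated by $\alpha$ at $x_0$} if
\[
e^{-\Gamma\lambda}\le\alpha\le\Gamma
\qquad\text{and}\qquad
|F(x)|\le\alpha\,\omega(x)\,e^{|\Im x|^2/4t_0}\quad\text{for all }x\in\C^d .
\]
In the next two lemmas, constants may depend on $\Gamma$, and $\lambda$ is assumed to exceed such a constant. The first of them is the rigorous form of~\eqref{EQ:Formal}.

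\begin{lemma}\label{LEM:Expansion}
Suppose that $W$ is dominated by $b$ at $x_0$. Then $|w(x_0)|\le Cb$. If also $\bA$ is dominated by $a$ at $x_0$, then at $t=0$ and on $\cO$, with $\gamma=2\beta(1,x_0)\lambda^{-2}$,
\begin{equation}\label{EQ:Expansion}
\begin{aligned}
v_j&=A_j+\gamma e^{i\phi}A_j^2+O(\lambda^{-5/2}a^2\omega^2),\\
w&=W+\gamma e^{i\phi}(A_1+A_2)W+O(\lambda^{-5/2}ab\,\omega^2).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Let $t_*=96\Gamma/\lambda$, which is at most $t_0/4$ for large $\lambda$, and let $S=[0,t_*]\times\R^d$.

\emph{Step 1: the linear terms.} A Gaussian integration in the heat kernel shows that, for $0<t<t_0$,
\[
W(t,x)=(4\pi t)^{-d/2}\int_{\R^d}W(0,x+iy)\,e^{-|y|^2/4t}\,dy .
\]
Since $\lambda t_*$ is constant, domination gives $|W(t,x)|\le Cb\,\omega(x)$ for $t\le t_*$ and $|\Im x|\le1$. We apply Cauchy's estimates on polydiscs of radius $\lambda^{-1/2}$ and use $\partial_tW=-\Delta W$ to get
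\begin{equation}\label{EQ:Slow}
|W|+\lambda^{-1/2}|\nabla W|+\lambda^{-1}|\partial_tW|\le Cb\,\omega\qquad\text{on }S .
\end{equation}
When $\bA$ is dominated by $a$, the same bound holds for $(\bA,a)$ in place of $(W,b)$.

\emph{Step 2: the operator $\cT$.} Let $|F|\le C$ on $[0,t_0]\times\R^d$, let $k\in\{1,2\}$, and let $\alpha\ge e^{-3\Gamma\lambda}$. We claim that, with constants independent of $\alpha$,
\begin{equation}\label{EQ:Gain}
|F|\le C\alpha\omega^k\ \text{on }S\quad\Longrightarrow\quad|\cT F|\le C\lambda^{-2}\alpha\omega^k\ \text{on }S .
\end{equation}
If $|x-x_0|\ge\lambda/4$, then $\lambda^{-2}\alpha\omega(x)\ge1$, and the bound $|\cT F|\le C$ suffices. Otherwise we split the integral over $(t',x')$ that defines $\cT F(t,x)$ into three regions.
\begin{itemize}
\item If $|x'|<\lambda/2$, then $|x-x'|\ge\lambda/4$. This region contributes $O(e^{-c\lambda^2})$.
\item If $|x'|\ge\lambda/2$, then $|q|\le Ce^{-t'\lambda^2/32}$. The part with $t'>t_*$ therefore contributes $O(\lambda^{-2}e^{-3\Gamma\lambda})$.
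\item On the remaining region we use $e^{\tau\Delta}\omega^k\le C\omega^k$ for $\tau\le t_*$. The contribution is at most $C\alpha\omega^k\int_0^\infty e^{-t'\lambda^2/32}dt'$.
\end{itemize}
This proves~\eqref{EQ:Gain}.

\emph{Step 3: iteration.} We have $w=W+\cT(B(v_1+v_2)w)$. Take $\alpha=b+\sup_S|w|/\omega$, which is finite. By~\eqref{EQ:Slow} and~\eqref{EQ:Gain}, $\alpha\le Cb+C\lambda^{-2}\alpha$. Hence on $S$,
\[
|w|\le Cb\,\omega,\qquad|w-W|\le C\lambda^{-2}b\,\omega .
\]
This gives the first assertion. When $\bA$ is dominated by $a$, the same argument gives $|v_j|\le Ca\omega$ and $|v_j-A_j|\le C\lambda^{-2}a\omega$. Applying~\eqref{EQ:Gain} again, with $k=2$ and $\alpha=\lambda^{-2}a^2$ or $\alpha=\lambda^{-2}ab$, yields
\[
v_j=A_j+\cT(BA_j^2)+O(\lambda^{-4}a^2\omega^2),\qquad
w=W+\cT\big(B(A_1+A_2)W\big)+O(\lambda^{-4}ab\,\omega^2).
\]

\emph{Step 4: the quadratic terms.} Let $(F,\alpha)$ be $(BA_j^2,a^2)$ or $(B(A_1+A_2)W,ab)$, and fix $x\in\cO$. By~\eqref{EQ:qB} and~\eqref{EQ:Slow}, for $(t',x')\in S$,
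\[
|F(t',x')-F(0,x)|\le C\alpha\,\omega(x)^2e^{2\Gamma\sqrt\lambda|x-x'|}\big(\sqrt\lambda\,|x-x'|+\lambda t'\big).
\]
We apply the splitting of Step 2 to $F-F(0,x)$. The first two regions are negligible because $\alpha\ge e^{-2\Gamma\lambda}$. The third contributes at most
\[
C\alpha\,\omega(x)^2\int_0^{\infty}e^{-t'\lambda^2/32}\big(\sqrt{\lambda t'}+\lambda t'\big)dt'\le C\lambda^{-5/2}\alpha\,\omega(x)^2 .
\]
Thus $\cT F(0,x)=F(0,x)\,\cT1(0,x)+O(\lambda^{-5/2}\alpha\omega^2)$. The heat evolution of the Gaussian $q(t)$ is explicit, and gives
\[
\cT1(0,x)=e^{i\phi}\int_0^{t_0}\frac{(1-it)^{d-2}}{(1-2it)^{d/2}}\exp\Big(-\frac{t|x|^2}{2(1-2it)}\Big)dt
=e^{i\phi}\Big(\frac2{|x|^2}+O(|x|^{-4})\Big).
\]
Finally, $2B(0,x)|x|^{-2}=\gamma+O(\lambda^{-5/2})$ on $\cO$ by~\eqref{EQ:qB}. This proves~\eqref{EQ:Expansion}.
\end{proof}

We next extract the fringes from the image. The key fact is that the map $A\mapsto|A|^2A$ is monotone.

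\begin{lemma}\label{LEM:Fringes}
Suppose that $\bA$ and $W$ are dominated at $x_0$ by their own moduli $a=|\bA(x_0)|$ and $b=|W(x_0)|$. Then $a^2b\le C\lambda^{d+2}\delta$.
\end{lemma}

\begin{proof}
Let $E=\Lambda f_1-\Lambda f_2=\Re\big(w\,\overline{(v_1+v_2)}\big)$ and $Q=|A_1|^2A_1-|A_2|^2A_2$. Since
\[
(A_1^2-A_2^2)\overline{(A_1+A_2)}+(A_1^2+A_2^2)\overline W=2Q,
\]
the expansions~\eqref{EQ:Expansion} give, on $\cO$,
\begin{equation}\label{EQ:Hologram}
E=|A_1|^2-|A_2|^2+\gamma e^{i\phi}Q+\bar\gamma e^{-i\phi}\overline Q+O(\lambda^{-5/2}a^2b\,\omega^4).
\end{equation}
Our assumption on $\beta$ gives $|\gamma|\ge c\lambda^{-2}$. Put
\[
N=80\Gamma,\qquad\cG(x)=e^{-\lambda|x-x_0|^2/N}.
\]
We multiply~\eqref{EQ:Hologram} by $\gamma^{-1}e^{-i\phi}\overline W\cG$, integrate over $\cO$, and estimate each term.

The ball $\cO$ lies in $\{|x|>\rho\}$, so the term containing $E$ is at most $C\lambda^2b\delta$. Since $\int\omega^5\cG\le C\lambda^{-d/2}$, the remainder contributes at most $C\lambda^{-(d+1)/2}a^2b^2$.

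For the term containing $Q$, we use the identity
\[
\Re(Q\overline W)=\tfrac12|\bA|^2|W|^2+\tfrac12\big(|A_1|^2-|A_2|^2\big)^2 .
\]
By~\eqref{EQ:Slow}, we have $|\bA|\ge a/2$ and $|W|\ge b/2$ on a ball of radius $c\lambda^{-1/2}$ about $x_0$. Hence
\[
\Re\int_\cO Q\overline W\cG\ge c\lambda^{-d/2}a^2b^2 .
\]

The other two terms are at most $C\lambda^2\big|\int_\cO e^{-ik\phi}F\cG\big|$, with $k=1$ and $k=2$. Here $F$ is a polynomial in the entire functions $A_j(x)$ and $\overline{A_j(\bar x)}$, so it is bounded for $|\Im x|\le N$ by~\eqref{EQ:Entire}. Extending the integral to $\R^d$ changes it by $O(e^{-c\lambda^2})$. We then shift the contour to $x=x_0+h-i\frac N4\mathbf e$, where $h\in\R^d$ and $\mathbf e=x_0/\lambda$. On this contour the holomorphic extensions of $\phi$ and $\cG$ satisfy
\[
|e^{-ik\phi}\cG|=\exp\Big(-\frac{kN}8(\lambda+h\cdot\mathbf e)-\frac{\lambda|h|^2}N+\frac{N\lambda}{16}\Big).
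\]
The integral is therefore $O(e^{-N\lambda/16})=O(e^{-5\Gamma\lambda})$.

Altogether,
\[
c\lambda^{-d/2}a^2b^2\le C\lambda^2b\delta+C\lambda^{-(d+1)/2}a^2b^2+C\lambda^2e^{-5\Gamma\lambda}.
\]
Because $a^2b^2\ge e^{-4\Gamma\lambda}$, the last two terms are absorbed on the left for large $\lambda$.
\end{proof}

We still have to find points at which Lemma~\ref{LEM:Fringes} applies. They are provided by a variant of the classical estimates of Cartan and Boole for logarithmic potentials. We denote by $\D_r$ the open disc of radius $r$ about $0$ in $\C$.

\begin{lemma}\label{LEM:Good}
For every $\eps>0$ there is $\ell=\ell(d,\eps)$ with the following property. Let $\psi\le0$ be plurisubharmonic on $\D_4^d$, and suppose that $\psi(p)\ge-K$ for some $p\in\overline\D_1^d$ and $K>0$. Then all $x\in[-1,1]^d$ outside a set of measure at most $\eps$ satisfy
\[
\psi(x)\ge-\ell K,\qquad\psi(x+h)\le\psi(x)+\ell K|h|\quad\text{for all }h\in\overline\D_1^d .
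\]
\end{lemma}

\begin{proof}
By homogeneity we take $K=1$. First let $d=1$. The admissible functions $\psi$ form a bounded set in $L^1_{\rm loc}(\D_4)$. The Riesz decomposition on $\D_3$ therefore reads
\[
\psi=\psi_0+\Pi,\qquad\Pi(x)=\int\log|x-\zeta|\,d\mu(\zeta),
\]
where $\mu\ge0$ is supported in $\overline\D_3$ and has mass at most $C$, and $|\psi_0|+|\nabla\psi_0|\le C$ on $\overline\D_2$. Since $\int_{-1}^1|\Pi|\le C$, the first inequality follows from Chebyshev's inequality.

Let $\zeta^-=\Re\zeta-i|\Im\zeta|$. For $\Im\eta>0$, define
\[
\Pi^-(\eta)=\int\log|\eta-\zeta^-|\,d\mu(\zeta),\qquad
g(\eta)=\int\frac{d\mu(\zeta)}{\eta-\zeta^-}.
\]
Then $|\nabla\Pi^-|=|g|$, and $\Pi^-(x+iy)\downarrow\Pi(x)$ as $y\downarrow0$ for real $x$. For real $x$ and complex $h\ne0$ we have $|x+h-\zeta|\le\big|x+\Re h+i|h|-\zeta^-\big|$. Hence
\[
\Pi(x+h)\le\Pi^-(x+\Re h+i|h|)\le\Pi(x)+\sqrt2\,|h|\,g^*(x),
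\]
where $g^*(x)$ is the supremum of $|g|$ over the cone $|\Re\eta-x|\le\Im\eta$. Sweeping the masses at the points $\zeta^-$ onto $\R$ with the Poisson kernel shows that $g$ is the Cauchy integral of a positive measure on $\R$ of mass at most $C$. The weak type inequality for the nontangential maximal function of a Cauchy integral~\cite[Chapters I and III]{Garnett} states that $|\{g^*>\ell\}|\le C/\ell$. This proves the case $d=1$.

For $d\ge2$ we argue by induction and write $x=(x',x_d)$. Below, ``most'' means outside a set of arbitrarily small prescribed measure, on which the constants depend. All sets involved are Borel, by upper semicontinuity.

The case $d=1$ gives $\psi(p',x_d)\ge-C$ for most $x_d$. We apply the induction hypothesis to $\psi(\cdot,x_d)$ and use Fubini's theorem. This yields $\ell'$ such that, for most $x$,
\[
\psi(x)\ge-\ell',\qquad\Psi_{x'}(x_d)=\psi(x),
\qquad\text{where }\ \Psi_{x'}(\eta):=\max_{h'\in\overline\D_1^{d-1}}\big(\psi(x'+h',\eta)-\ell'|h'|\big).
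\]
The function $\Psi_{x'}\le0$ is subharmonic on $\D_4$. The induction hypothesis for $\psi(\cdot,p_d)$ gives $\Psi_{x'}(p_d)\ge\psi(x',p_d)\ge-C$ for most $x'$. By the case $d=1$, most $x$ then satisfy $\Psi_{x'}(x_d+h_d)\le\Psi_{x'}(x_d)+C|h_d|$ for $|h_d|\le1$. For most $x$, therefore, $\psi(x+h)\le\psi(x)+\ell'|h'|+C|h_d|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:Far}]
Let $x\in\R^d$ with $|x|$ large depending on $T$, and let $1\le K\le T|x|$. We distinguish two cases according to the size of $W$ on the polydisc $x+\sqrt K\,\overline\D_1^d$. In both cases $\Gamma=CT$ with a sufficiently large constant $C$.

\emph{Case 1: $|W|\le e^{-K}$ on the polydisc.} A point $x+h$ outside the polydisc has $|h|\ge\sqrt K$, so that $C_0\le e^{-K}e^{(1+\log C_0)\sqrt K|h|}$. By~\eqref{EQ:Entire}, $W$ is dominated by $e^{-K}$ at $x$. Lemma~\ref{LEM:Expansion} gives
\begin{equation}\label{EQ:Case1}
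|w(x)|\le C_Te^{-K}.
\end{equation}

\emph{Case 2: $|W|>e^{-K}$ at some point of the polydisc.} At that point also $|\bA|>e^{-K}/2$. We apply Lemma~\ref{LEM:Good}, with $\eps=1/2$ and with $CK$ in place of $K$, to the two functions
\[
\psi(\zeta)=\log|F(x+\sqrt K\zeta)|-\log C_0-4dK/t_0,\qquad F\in\{\bA,W\}.
\]
We obtain one real point $x_0$ with $|x_0-x|\le\sqrt{dK}$ at which both choices of $F$ satisfy
\[
|F(x_0)|\ge e^{-C_1K},\qquad
|F(x_0+h)|\le|F(x_0)|\,e^{C_1\sqrt K|h|}\quad\text{for }h\in\sqrt K\,\overline\D_1^d .
\]
The constant $C_1\ge1$ does not depend on $T$. For all other $h$ we use~\eqref{EQ:Entire} and the inequality $C_0\le|F(x_0)|e^{(C_1+\log C_0)\sqrt K|h|}$. Since $|x|/2\le|x_0|\le2|x|$, both $\bA$ and $W$ are dominated at $x_0$ by their own moduli. Lemma~\ref{LEM:Fringes} gives
\begin{equation}\label{EQ:Case2}
e^{-3C_1K}\le C_*|x|^{d+2}\delta ,
\end{equation}
where $C_*$ depends on $T$ but not on $K$ or $x$.

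Now put $\theta_1=1/(3C_1)$ and choose
\[
K=\min\big\{T|x|,\ -\theta_1\log(2C_*|x|^{d+2}\delta)\big\}.
\]
If $K\ge1$, then~\eqref{EQ:Case2} is false, so~\eqref{EQ:Case1} holds. If $K<1$, then~\eqref{EQ:Case1} holds because $w$ is bounded. Therefore
\[
|u_1(1,x)-u_2(1,x)|=|w(x)|\le C_T\big(e^{-T|x|}+\langle x\rangle^{d+2}\delta^{\theta_1}\big).
\]
After enlarging $C_T$, this holds for every $x$. We use this bound for $|x|\le r_1$ and~\eqref{EQ:Decay} for $|x|>r_1$, where $r_1\ge1$. This gives
\[
\|u_1(1)-u_2(1)\|_{L^2(|x|>r)}\le C_T\big(e^{-Tr/2}+r_1^{2d+2}\delta^{\theta_1}+r_1^{-1}\big).
\]
The theorem follows on taking $r_1=\delta^{-\theta_0}$ with $\theta_0=\theta_1/(2d+3)$, and replacing $T$ by $2T$.
\end{proof}

\section{Recovering the incident wave from the outer field}\label{SEC:Back}

The difference $g=u_1-u_2$ solves a linear equation with a complex potential. By~\eqref{EQ:Decay},
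\begin{equation}\label{EQ:Linear}
Pg+Vg=0,\qquad V=\beta(u_1+u_2),\qquad|V|\le C\langle x\rangle^{-\nu},\qquad\|g(z)\|_{H^s}\le2M .
\end{equation}
Kenig, Ponce and Vega~\cite{KPV14} proved that a nonzero solution of such an equation cannot be compactly supported on one plane and exponentially decaying on another. We need a quantitative form of their theorem. For $V=0$, inequalities of this kind are in~\cite{WWZ}. The proof below follows the plan of~\cite{KPV14}, which compares a weighted upper bound with a Carleman lower bound.

\begin{theorem}\label{THM:Back}
Let $\mu=1-1/s$. There is $C_2$ such that, for all $r\ge C_2$,
\[
\|g(0)\|\le C_2e^{-r}+e^{C_2r}\,\|g(1)\|_{L^2(|x|>r)}^{\mu}.
\]
\end{theorem}

We use two lemmas. The first replaces the exponential weights of~\cite{KPV03} by bounded weights, which tolerate noise. The choice of weight is suggested by the bilinear virial identities of Planchon and Vega~\cite{PV}.

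\begin{lemma}\label{LEM:Weight}
Let $G(z,y)$ be a Schwartz solution of $iG_z+G_{yy}=0$ on $\R$, and let
\[
m(z,x)=\Big(\int_{-\infty}^{x_1}|G(z,y)|^2dy\Big)^{1/2}.
\]
If $h\in C([0,1];L^2)$ and $Ph\in L^1([0,1];L^2)$, then for $0\le z\le1$,
\[
\|(mh)(z)\|\le\|(mh)(0)\|+\|(mh)(1)\|+\int_0^1\|(mPh)(z')\|\,dz'.
\]
\end{lemma}

\begin{proof}
The free propagator in the variables $x_2,\dots,x_d$ is unitary and commutes with $m$. After conjugating by it, we may assume that $d=1$ and that $h$ takes values in a Hilbert space. For $(p,k)\in\R^2$, the function $G_{p,k}=e^{iky-ik^2z}G(z,y-p-2kz)$ is a free solution. Hence the transform
\[
\widetilde h(z,p,k)=(2\pi)^{-1/2}\int h(z,y)\overline{G_{p,k}(z,y)}\,dy
\]
satisfies $i\partial_z\widetilde h=\widetilde{Ph}$. Let $\Omega_z=\{(p,k):p+2kz>0\}$. The substitution $p'=p+2kz$ and Plancherel's theorem in $k$ give
\[
\|\widetilde h(z)\|_{L^2(\Omega_z)}^2=\int_0^\infty\!\!\int|h(z,y)|^2|G(z,y-p')|^2\,dy\,dp'=\|(mh)(z)\|^2,
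\]
and the same identity holds for $Ph$. The part of $\Omega_z$ with $k\ge0$ lies in $\Omega_{z'}$ for all $z'\ge z$; on it we integrate $\partial_z\widetilde h$ from $z$ to $1$. The part with $k<0$ lies in $\Omega_{z'}$ for all $z'\le z$; on it we integrate from $0$ to $z$. Minkowski's inequality finishes the proof.
\end{proof}

The second lemma is a lower bound of a standard type; compare~\cite{AV,EKPV}.

\begin{lemma}\label{LEM:Carleman}
Let $\eps_r=\sup_{0\le z\le1/r}\|g(z)\|_{L^2(|x_1|>2R+2)}$. There is $C_3$ such that, for $r\ge C_3$,
\[
\|g(0)\|\le C_3e^{-r}+e^{C_3r}\eps_r^\mu .
\]
\end{lemma}

\begin{proof}
Put $R_1=2R+3$, $R_2=2R_1+3$, $D=16(R_2^2+1)$ and $\alpha=\sqrt D\,r$. Choose $\chi\in C_c^\infty(-R_1-1,R_1+1)$ equal to $1$ on $[-R_1,R_1]$, and $\vartheta\in C_c^\infty(0,1)$ equal to $1$ on $[\frac14,\frac34]$. Set
\[
h=\vartheta(rz)\chi(x_1)g,\qquad\psi=\alpha\big[(x_1+R_1+2)^2-D(rz-\tfrac12)^2\big].
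\]
On the support of $h$ we have $1\le x_1+R_1+2\le R_2$. With subscripts denoting derivatives of $\psi$, the symmetric and antisymmetric parts of $e^\psi Pe^{-\psi}$ are
\[
P_+=P+\psi_1^2,\qquad P_-=-2\psi_1\partial_1-\psi_{11}-i\psi_z .
\]
Their commutator is $[P_+,P_-]=-4\psi_{11}\partial_1^2+4\psi_{11}\psi_1^2+\psi_{zz}$. On functions supported in $\{x_1+R_1+2\ge1\}$, its quadratic form is at least $32\alpha^3-2\alpha^3$ times the squared norm. Since $\|(P_++P_-)F\|^2\ge\langle[P_+,P_-]F,F\rangle$ for test functions $F$ of $(z,x)$, approximation gives
\[
\alpha^{3/2}\|e^\psi h\|_{L^2_{z,x}}\le\|e^\psi Ph\|_{L^2_{z,x}} .
\]
By~\eqref{EQ:Linear},
\[
Ph=-Vh+ir\vartheta'(rz)\chi g+\vartheta(rz)(2\chi'\partial_1g+\chi''g).
\]
The first term can be absorbed, since $\alpha^{3/2}-\|V\|_{L^\infty}\ge r$ for large $r$. On the support of the second term, $\psi\le-\alpha\le-r$. The third term is supported in $|x_1|\ge R_1$, where interpolation with the $H^s$ bound gives $\|g(z)\|_{H^1(|x_1|>R_1)}\le C\eps_r^\mu$. Finally, where $|rz-\frac12|\le D^{-1/2}$ we have $\vartheta(rz)=1$, and $\psi\ge0$ on the support of $h$. Hence
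\[
c\,r^{1/2}\min_{0\le z\le1/r}\|\chi g(z)\|\le r\|e^\psi h\|_{L^2_{z,x}}\le Cr^{-1/2}\big(re^{-r}+e^{\alpha R_2^2}\eps_r^\mu\big).
\]
To conclude, note that $\|(1-\chi)g(z)\|\le C\eps_r\le C\eps_r^\mu$ for $z\le1/r$, and that $\|g(0)\|\le C\|g(z)\|$ by Gronwall's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:Back}]
Write $\eta=\|g(1)\|_{L^2(|x|>r)}$. Let $N>0$ satisfy $N^2\ge2(R+1)$; until $N$ is fixed, constants do not depend on it. Put $\sigma_0^2=N/r$. Let $G_0$ be the free solution with initial value $(2\pi\sigma_0^2)^{-1/4}e^{-(y-N^2)^2/4\sigma_0^2}$. Then $|G_0(\zeta,\cdot)|^2$ is the normal density with mean $N^2$ and variance $\sigma_0^2+\zeta^2/\sigma_0^2$. We apply Lemma~\ref{LEM:Weight} with its lens transform
\[
G(z,y)=(1+rz)^{-1/2}\exp\Big(\frac{iry^2}{4(1+rz)}\Big)\,G_0\Big(\frac z{1+rz},\frac y{1+rz}\Big).
\]
Let $\cN$ be the standard normal distribution function. Since $z/(1+rz)\le1/r$,
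\[
m^2=\cN\Big(\frac{\xi-N^2}{\sigma_0\varrho(z)}\Big),\qquad
\xi=\frac{x_1}{1+rz},\qquad 1-\frac1{2N^2}\le\frac1{\varrho(z)}\le1 .
\]
Put $p=(N^2-R-1)/\sigma_0$. Then $m\le m_-$ where $\xi\le R$, and $m\ge m_+$ where $\xi\ge R+1$, with
\[
m_-^2=\cN\Big(-p-\frac1{2\sigma_0}\Big),\qquad m_+^2=\cN(-p).
\]
For $p,p'\ge0$ we have $\cN(-p-p')\le e^{-pp'}\cN(-p)$ and $\cN(-p)\ge ce^{-p^2}$. Therefore
\begin{equation}\label{EQ:Ratio}
m_-/m_+\le e^{-Nr/8},\qquad1/m_+\le Ce^{N^3r}.
\end{equation}

Since $g(0)$ is supported in $\{|x|\le R\}$, we have $\|(mg)(0)\|\le Cm_-$. Since $m\le1$ and $R\ge1$, we have $\|(mg)(1)\|\le Cm_-+\eta$. Splitting at $\xi=R$ also gives
\[
\|(mVg)(z)\|\le Cm_-+C(1+rz)^{-\nu}\|(mg)(z)\| .
\]
For large $r$, the integral $C\int_0^1(1+rz)^{-\nu}dz$ is at most $1/2$. Lemma~\ref{LEM:Weight} then yields $\sup_z\|(mg)(z)\|\le Cm_-+2\eta$.

If $z\le1/r$ and $x_1>2R+2$, then $\xi\ge R+1$. We divide by $m_+$, use~\eqref{EQ:Ratio}, and repeat the argument with $x_1$ replaced by $-x_1$. This gives
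\[
\eps_r\le C\big(e^{-Nr/8}+e^{N^3r}\eta\big).
\]
We now fix $N$ so large that $N\mu/8\ge C_3+1$ and apply Lemma~\ref{LEM:Carleman}.
\end{proof}

We can now prove the main result.

\begin{proof}[Proof of Theorem~\ref{THM:Main}]
Since $\cF$ is bounded in $L^2$, it suffices to prove $\|f_1-f_2\|\le C\delta^\theta$ for all sufficiently small $\delta>0$ satisfying~\eqref{EQ:delta}. Take $T=(C_2+1)/\mu$ in Theorem~\ref{THM:Far}, and insert the result in Theorem~\ref{THM:Back}. For all $r\ge C_2$ we get
\[
\|f_1-f_2\|\le C\big(e^{-r}+e^{C_2r}\delta^{\mu\theta_0}\big).
\]
The choice $e^{-r}=\delta^\theta$ with $\theta=\mu\theta_0/(C_2+1)$ proves (ii).

By Lemma~\ref{LEM:Heat}, $\Lambda f_1-\Lambda f_2$ is real analytic on $\R^d$. If it vanishes on a set of positive measure, it vanishes identically. Hence (i) follows from (ii).
\end{proof}

\section{Reconstruction from finitely many noisy samples}\label{SEC:Pixels}

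The single-plane computations in~\cite{CRS} minimize a least-squares misfit of the intensity. In our setting, Theorem~\ref{THM:Main} gives an error bound for this method with one medium and one plane. For $0<h\le1$, suppose that values $I_x$ are measured at the points of $X_h=\{x\in h\mathbb Z^d:\rho<|x|<1/h\}$, and define
\[
\Phi_h(f)=\frac{h^d}2\sum_{x\in X_h}\big(\Lambda f(x)-I_x\big)^2 .
\]

\begin{corollary}\label{COR:Pixels}
Let $\nu'=\frac12\min(1,s-\frac d2)$. Suppose that the true wave $f\in\cF$ satisfies $\Phi_h(f)\le\eps^2$. Then every $f^*\in\cF$ with $\Phi_h(f^*)\le\eps^2$, and in particular every minimizer of $\Phi_h$ over $\cF$, satisfies
\[
\|f^*-f\|\le C(\eps+h^{\nu'})^\theta .
\]
\end{corollary}

\begin{proof}
The function $E=\Lambda f^*-\Lambda f$ is bounded in $H^s$. By the Sobolev embedding, its $C^{\nu'}$ norms on balls of a fixed radius about the points of $\mathbb Z^d$ are square summable, with a bounded sum. The piecewise constant interpolant $E_h$ of $E$ on $h\mathbb Z^d$ therefore satisfies $\|E-E_h\|\le Ch^{\nu'}$. On the annulus $\rho+\sqrt d<|x|<1/h-\sqrt d$, the $L^2$ norm of $E_h$ is at most $C\eps$. On $|x|\ge1/h-\sqrt d$, the $L^2$ norm of $E$ is at most $Ch$ by~\eqref{EQ:Decay}. Now apply~\eqref{EQ:Holder} with $\rho+\sqrt d$ in place of $\rho$.
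\end{proof}

Thus the number of samples and the reciprocal of the admissible noise level grow only polynomially in the reciprocal of the desired error. The corollary does not assert that a descent method finds such an $f^*$.

\section{Concluding remarks}\label{SEC:Concl}

For waves entering through a bounded aperture, the quadratic nonlinearity replaces both media diversity and plane diversity. One image determines the complex incident field, and the determination is H\"older stable. This answers the single-medium and single-plane questions of~\cite{CRS} for this class of waves.

The theorem has limits. It concerns $\R^d$ with constant $\kappa$, whereas the computations in~\cite{CRS} use periodic boundary conditions. A periodic cell has no region far from the axis, so there is no conflict with the poor single-image reconstructions reported there. The argument also relies on the absence of the symmetry $u\mapsto e^{i\varphi}u$ in the scalar model~\eqref{EQ:QNLS}, and makes no claim about models that have this symmetry.

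Several questions remain. We have not determined the best exponent $\theta$, which cannot exceed $1/3$. For a fixed bounded detector we have proved uniqueness but no stability estimate. We do not know whether Gaussian decay can replace compact support. It would also be useful to turn the demodulation in Lemma~\ref{LEM:Fringes} into a convergent direct algorithm.

\appendix

\section{Examples of non-uniqueness and limits of stability}\label{SEC:Examples}

\subsection{Linear and Kerr media}

The following well-known constructions show that Theorem~\ref{THM:Main} is an effect of the quadratic term. The second is the phase vortex example; a Gaussian version for free propagation appears in~\cite{PRT}.

\begin{proposition}
Consider~\eqref{EQ:GP} with constants $\kappa>0$ and $\beta\in\R$, on any interval of existence in $H^s$.
\begin{enumerate}
\item[(i)] For every $k\in\R^d$, the waves $f(x)$ and $e^{ik\cdot x}f(x+2\kappa Lk)$ have the same intensity at $z=L$, for every $\beta$.
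\item[(ii)] Let $d\ge2$, and let $\chi\in C_c^\infty(\R^d)$ be radial and nonzero. The non-proportional waves $f_\pm=(x_1\pm ix_2)\chi$ have the same intensity at every $z$, for every $\kappa$ and $\beta$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $u$ solves~\eqref{EQ:GP}, then so does $e^{ik\cdot x-i\kappa|k|^2z}u(z,x+2\kappa(L-z)k)$. This proves (i). For (ii), a rotation of the $(x_1,x_2)$-plane multiplies $f_+$, and hence $u_+$, by a unimodular constant. Thus $|u_+|$ depends on $(x_1,x_2)$ only through $x_1^2+x_2^2$. Since $u_-$ is the reflection of $u_+$ in the variable $x_2$, we get $|u_-|=|u_+|$.
\end{proof}

\subsection{Quadratic media}

The aperture cannot simply be omitted, and the stability cannot be Lipschitz.

\begin{proposition}
Let $\kappa=\beta=1$ in~\eqref{EQ:QNLS}.
\begin{enumerate}
\item[(i)] For $d=1$, the functions $u_\pm=-6(x\pm i)^{-2}$ are distinct solutions in every $H^s(\R)$, and $|u_+|=|u_-|$.
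\item[(ii)] In any dimension, $u_\pm=(\pm1-iz)^{-1}$ are distinct bounded solutions, and $|u_+|=|u_-|$.
\item[(iii)] Estimate~\eqref{EQ:Holder} is false for $\theta>1/3$.
\end{enumerate}
\end{proposition}

\begin{proof}
Parts (i) and (ii) follow by substitution. For (iii), take $f_\pm=\pm\eps f_0$, where $f_0\ne0$ is smooth and supported in the aperture. For small $\eps$ these waves lie in $\cF$, and $u_\pm=\pm\eps e^{iz\Delta}f_0+O(\eps^2)$ in $H^s$. Hence $\|\Lambda f_+-\Lambda f_-\|=O(\eps^3)$, while $\|f_+-f_-\|=2\eps\|f_0\|$.
\end{proof}

The pair in (i) is an instance of the stationary conjugate pairs of~\cite{CRS}. The pair in (ii) is neither stationary nor conjugate. For periodic waves, therefore, the stationary pairs are not the only obstruction to uniqueness in a single medium.

\end{document}
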